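\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\done}{\hfill$\square$}

\title{The Limits of Linear QuACC: Attainable Quantile Regressions\\ and Complete Rules at One Vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
QuACC graphical models test quantile concordance given many conditioning sets, and their parametric theory takes each underlying linear quantile regression to be correct. We determine what this assumption implies for the coefficients and null hypotheses of one response at one quantile level, for laws with a positive density. With integrable covariates, affine functions indexed by subsets of the covariates can be the conditional quantiles of the response if and only if they are the restricted minimizers of some differentiable strictly convex function. Every such collection occurs with independent standard normal covariates. With multivariate $t$ covariates its slopes occur on a whole interval of levels, whereas with normal covariates a second correct level forces the least squares omitted variable formula. We also prove that two rules describe exactly which sets of QuACC null hypotheses can hold at one vertex. With $d$ covariates there are at least $2^{2^{d-1}}$ such sets, against $2^{O(d^3)}$ for partial correlation. If the regressions of all vertices are linear, the population graph is the same at every level where this holds. In that setting, at the median and under full support, a data processing inequality shows that the two rules no longer suffice.
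\end{abstract}

\section{Introduction}

Constraint-based structure learning turns a long list of hypothesis tests into a graph. What the graph means, and which tests an algorithm may safely skip, depend on the logical relations among the hypotheses. For partial correlations these relations are strong, because one covariance matrix determines the regression of each variable on every subset of the others.

Motivated by biomarkers whose dependence changes near the extremes, Khan et al.\ (2024) replace partial correlation by the Quantile Association via Conditional Concordance (QuACC),
$$
\rho_\tau(Y,X\mid Z)=\begin{cases}
P\{Y>Q_Y(\tau\mid Z),\ X>Q_X(\tau\mid Z)\}, & \tau\ge 1/2,\\
P\{Y<Q_Y(\tau\mid Z),\ X<Q_X(\tau\mid Z)\}, & \tau<1/2,
\end{cases}
$$
where $Q$ denotes a conditional quantile. Its null value is $\min(\tau,1-\tau)^2$. Testing this null inside the PC algorithm gives a QuACC graphical model (QGM). Their parametric test assumes that the conditional quantiles are linear. Within PC the same variable is regressed on many subsets, so many linear models must be correct together. One might hope that so strong an assumption ties the tests together as a covariance matrix does. The theory could then be improved by formulas linking the regressions, or by rules deducing some test results from others.

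In this paper we find exactly how far such improvements can go at one vertex and one level. We describe all attainable collections of regression coefficients, and all attainable sets of true null hypotheses. The coefficients obey only the restrictions that come from minimizing a convex loss. This remains so if the covariates are known to be independent and normal, although the least squares slopes would then be the same in every subset.

The closest earlier results on coefficients compare one short regression with one long regression. The least squares formula is due to Cochran (1938). Angrist, Chernozhukov and Fern\'andez-Val (2006) and Cox (2007) give quantile versions, with weights that depend on unknown conditional densities. We obtain the joint range of all the regressions, with each one exactly specified. Our condition is an analogue of the revealed preference conditions of Afriat (1967) and Matzkin and Richter (1991), and its necessity follows from their familiar supporting hyperplane argument. The contribution is the converse, which constructs a probability law.

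Other quantile graphical models are defined through regressions on all remaining variables (Ali, Kolter and Tibshirani, 2016; Belloni, Chen and Chernozhukov, 2016; Guha, Baladandayuthapani and Mallick, 2020). The last two papers point out the difficulty of specifying such regressions coherently. For Gaussian laws, the possible conditional independence patterns on four variables were listed by Ln\v{e}ni\v{c}ka and Mat\'u\v{s} (2007). No finite list of rules suffices for conditional independence in general (Studen\'y, 1992) or for Gaussian laws (Sullivant, 2009), and we reuse the cyclic patterns of those two papers. The combinatorial structures defined by our rules are known in optimization as nondegenerate acyclic violator spaces (G\"artner et al., 2008; Brise and G\"artner, 2011). To our knowledge, it was not known that they are exactly the null patterns of a correctly specified linear quantile model.

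Section 2 states the results for one vertex. Section 3 gives examples. Section 4 turns to whole graphs, where we find further restrictions but do not obtain a complete description. The longer proofs are in the Appendix.

\section{Methods}

\subsection{QuACC under linear specification}

Single out one variable $Y$ and call the others $X=(X_1,\dots,X_d)$. For $S\subseteq[d]=\{1,\dots,d\}$ and $j\notin S$, write $X_S$ for the subvector and $Sj$ for $S\cup\{j\}$. Put $\psi^\tau_{Y|S}=I\{Y<Q_Y(\tau\mid X_S)\}-\tau$, and define $\psi^\tau_{X_j|S}$ in the same way. On either side of $\tau=1/2$, the excess of QuACC over its null value is
$$
\Delta_\tau(Y,X_j\mid X_S)=\rho_\tau(Y,X_j\mid X_S)-\min(\tau,1-\tau)^2=E\big[\psi^\tau_{Y|S}\,\psi^\tau_{X_j|S}\big].
$$
Every test of an edge at $Y$ concerns one of these $d2^{d-1}$ quantities. All our results are about population values. We use the following conditions.

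\begin{enumerate}
\item[A1] $(Y,X)$ has a Lebesgue density that is positive on a product of open intervals, bounded or not, and zero elsewhere.
\item[A2] $E\|X\|<\infty$.
\item[A3] For every $S\subseteq[d]$, $Q_Y(\tau\mid X_S)$ is almost surely an affine function $\ell_S(X)$ of $X_S$.
\end{enumerate}

Condition A1 makes conditional quantiles unique. Condition A2 is used only for the result on coefficients. Condition A3 is correct specification at the level $\tau$. It includes the full regression $S=[d]$, which the tests themselves do not fit, and it says nothing about regressions in which $Y$ is a covariate.

Under A1 and A3, Lemma 1 in the Appendix shows that $\Delta_\tau(Y,X_j\mid X_S)$ has the sign of the coefficient of $x_j$ in $\ell_{Sj}$, and that
\begin{equation}\label{eq:null}
\Delta_\tau(Y,X_j\mid X_S)=0\quad\Longleftrightarrow\quad \ell_S=\ell_{Sj}.
\end{equation}
We therefore begin with the coefficients.

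\subsection{Attainable quantile regressions}

Let $\mathcal S$ be any nonempty family of subsets of $[d]$, such as those visited in one run of PC. An \emph{array} is a collection of affine functions $\ell_S(x)=a_S+\beta_S^\top x$, $S\in\mathcal S$, where $\beta_S\in\R^d$ vanishes outside $S$.

List the distinct functions in the array as $q_0,\dots,q_m$. Let $b_k$ be the slope vector of $q_k$, and let $B_k$ be the union of the sets $S$ with $\ell_S=q_k$. We call the array \emph{ordered} if, for some such listing, there are $v_0,\dots,v_{m-1}\in\R^d$ with
\begin{equation}\label{eq:order}
v_k=0\ \text{ on } B_k,\qquad b_l^\top v_k>0\ \text{ for all } l>k .
\end{equation}
In words, the covariates omitted from $q_k$ can be moved in a direction that raises all later functions.

\begin{theorem}\label{t:array}
Fix $\tau\in(0,1)$ and a continuous positive probability density $p$ on $\R^d$ with finite mean. For an array $(\ell_S)_{S\in\mathcal S}$, the following are equivalent.
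\begin{enumerate}
\item[(a)] Some law satisfying A1 and A2 has $Q_Y(\tau\mid X_S)=\ell_S(X)$ for all $S\in\mathcal S$.
\item[(b)] There is a differentiable strictly convex function of $(a,\beta)\in\R^{1+d}$ whose minimizer subject to $\beta=0$ outside $S$ is $(a_S,\beta_S)$, for all $S\in\mathcal S$.
\item[(c)] The array is ordered.
\item[(d)] Statement (a) holds for a law in which $X$ has density $p$ and the conditional density $f(y\mid x)$ is jointly continuous, with $0<f\le3$ and $f(\ell_S(x)\mid x)\ge1$ for all $x$ and $S\in\mathcal S$.
\end{enumerate}
\end{theorem}

The attainable set depends on neither $\tau$ nor $p$. Membership can be checked with $O(m^2)$ linear programs. Find a function that can be listed first, delete it, and repeat. Any valid choice will do, since deleting a function preserves \eqref{eq:order}.

The densities constructed for (d) have narrow peaks at the regression planes, and they are linear by design at only one level. Whether linearity can be extended to nearby levels depends on the law of the covariates.

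\begin{theorem}\label{t:levels}
\begin{enumerate}
\item[(a)] Let $X$ have any nondegenerate multivariate $t$ law. For every ordered array and $\tau\in(0,1)$, there are $\eta>0$ and a positive conditional density for $Y$ such that
$$
Q_Y(\tau+t\mid X_S)=\ell_S(X)+t\qquad\text{for all } |t|\le\eta \text{ and } S\in\mathcal S .
$$
\item[(b)] Suppose A1 holds, $X$ is normal with covariance $\Sigma$, and A3 holds at two distinct levels. Then the slopes are the same at both levels, and the coordinates of $\beta_S$ in $S$ equal
$$
\Sigma_{SS}^{-1}\,\Sigma_{S,[d]}\,\beta_{[d]} .
$$
\end{enumerate}
\end{theorem}

The formula in (b) is Cochran's. Thus Theorem \ref{t:array} cannot be extended to two levels for every $p$. With normal covariates and two correct levels, the QuACC nulls at $Y$ are exactly the zero partial correlations of the response $\beta_{[d]}^\top X+\varepsilon$, with independent normal noise $\varepsilon$.

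\subsection{Null patterns at one vertex of a QGM}

Regard the subsets of $[d]$ as the corners of a cube, and write $(j\mid S)$ for the cube edge between $S$ and $Sj$. The \emph{null pattern} of a law at level $\tau$ is the set of $(j\mid S)$ with $\Delta_\tau(Y,X_j\mid X_S)=0$. A walk on the cube adds or removes one covariate at each step. Consider two rules for a set $\N$ of cube edges.

\begin{enumerate}
\item[N1] (Square rule.) If two adjacent sides of a square $\{S,Sj,Sk,Sjk\}$ belong to $\N$, so do the other two.
\item[N2] (Cycle rule.) If all removal steps of a closed walk belong to $\N$, so do all its addition steps.
\end{enumerate}

Rule N1 combines the elementary semigraphoid, intersection and composition axioms, with $Y$ held on one side. Rule N2 reflects the fact that null steps leave the prediction loss unchanged, while other additions lower it.

\begin{theorem}\label{t:rules}
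Fix $\tau\in(0,1)$. For a set $\N$ of cube edges, the following are equivalent.
\begin{enumerate}
\item[(a)] $\N$ is the null pattern of some law satisfying A1 and A3.
\item[(b)] $\N$ satisfies N1 and N2.
\item[(c)] $\N$ is the null pattern of a law satisfying A1 and A3 in which $X_1,\dots,X_d$ are independent standard normal, every nonzero excess is positive, and $f(y\mid x)$ is as in Theorem \ref{t:array}(d).
\end{enumerate}
\end{theorem}

No moment condition is needed in (a). In (c), $Q_{X_j}(\tau\mid X_S)=\Phi^{-1}(\tau)$, so both regressions in every test at $Y$ are correctly specified. At the conditional quantiles, the density of $Y$ given $X_S$ lies in $[1,3]$. That of $X_j$ equals $c=\varphi(\Phi^{-1}(\tau))$, and their joint density lies in $[c,3c]$. Hence these laws meet the density bounds in condition C2 of Khan et al.\ (2024), and adding that condition yields no further rule.

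\begin{corollary}\label{c:main}
Fix $\tau\in(0,1)$ and consider laws satisfying A1 and A3.
\begin{enumerate}
\item[(a)] The signs of the $2^{d-1}$ excesses $\Delta_\tau(Y,X_1\mid X_S)$ can be prescribed arbitrarily in $\{-1,0,1\}$, with independent standard normal covariates.
\item[(b)] There are at least $2^{2^{d-1}}$ null patterns. Only $2^{O(d^3)}$ of them arise from jointly normal laws.
\item[(c)] For $d\ge3$, some unattainable set obeys every valid rule of the form ``if all members of $\mathcal P$ are null, then some member of $\mathcal Q$ is null'' with $|\mathcal P|<d$.
\end{enumerate}
\end{corollary}

By (a), the outcomes of the tests of one edge place no restriction on one another. By (c), the cycle rule cannot be replaced by such rules with a bounded number of premises.

\section{Examples}

\subsection{Two covariates}

Let $\alpha_1,\alpha_2$ be the slopes in the two simple regressions and $\gamma_1,\gamma_2$ the slopes in the joint regression, all nonzero. Whatever the intercepts and magnitudes, the array is ordered exactly when
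$$
\alpha_1\gamma_1>0\quad\text{or}\quad\alpha_2\gamma_2>0 .
$$
Indeed, the constant $\ell_\emptyset$ must be listed first. Its vector $v$ must have the signs of $(\alpha_1,\alpha_2)$ and satisfy $\gamma^\top v>0$, which is possible exactly under this condition. If, say, $\alpha_2\gamma_2>0$, the listing continues with $\ell_{\{1\}},\ell_{\{2\}},\ell_{\{1,2\}}$ and the vectors $(0,\gamma_2)$ and $(\gamma_1,0)$.

For instance, with independent standard normal covariates one can have exactly
$$
Q_Y(\tau\mid X_1)=-X_1,\qquad Q_Y(\tau\mid X_2)=X_2,\qquad Q_Y(\tau\mid X_1,X_2)=X_1+X_2 .
$$
Adjusting for an independent covariate then reverses the sign of the QuACC excess, although every fitted model is correct. Under A1 and A2, the two slopes cannot both be reversed.

\subsection{Many covariates}

Suppose every coordinate of $\beta_S$ in $S$ is positive, for every $S\subseteq[d]$. Listing the sets by size and taking $v$ to be the indicator vector of $[d]\setminus S$ verifies \eqref{eq:order}. So all $2^d$ intercepts and all $d2^{d-1}$ positive slopes can be chosen freely. The attainable set has nonempty interior, and no nonzero polynomial identity holds among the coefficients.

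Theorem \ref{t:array}(b) also covers the least squares fits of any law with a finite nonsingular covariance matrix. It covers the population linear quantile fits of any law with a positive density on $\R^{1+d}$ and integrable covariates, however badly they are misspecified. Each of these arrays is reproduced by exactly linear conditional quantiles. In this class of laws, the coefficients at one level can therefore never reveal misspecification.

\section{Application to Whole Graphs}

Let $W=(W_1,\dots,W_n)$ collect all the variables. Call $W$ \emph{fully linear} at level $\tau$ if A3 holds with each $W_i$ as the response. Under A1, rules N1 and N2 then hold at every vertex. Regressions in opposite directions add two further restrictions.

\subsection{Dependence on the quantile level}

\begin{proposition}\label{p:level}
Suppose $W$ satisfies A1 and is fully linear at levels $\tau$ and $\sigma$. Then $\Delta_\tau(W_i,W_j\mid W_S)$ and $\Delta_\sigma(W_i,W_j\mid W_S)$ have the same sign, including zero, for all $i\ne j$ and all $S$ containing neither.
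\end{proposition}

\noindent\textbf{Proof:} Since $Q_{W_i}(\tau\mid W_{Sj})$ is affine, Lemma \ref{l:sign} shows that $\Delta_\tau$ has the sign of $E[\psi^\tau_{W_i|S}\psi^\sigma_{W_j|S}]$. Since $Q_{W_j}(\sigma\mid W_{Si})$ is affine, so does $\Delta_\sigma$. \done

\medskip
The population PC algorithm, run with a fixed ordering of the variables, therefore returns the same graph at both levels. On $\R^n$ this also follows because quantile planes cannot cross. The proposition covers bounded and positive variables too, whose slopes may vary with the level. Under A1, if linear QGMs fitted to one population differ across levels, the cause is sampling error or a conditional quantile that is not linear.

\subsection{A restriction that links different vertices}

At the median, define
$$
\kappa(i,j)=\inf_{t\in\R}E\,\big|P(W_i<t\mid W_j)-1/2\big| .
$$
This definition treats $i$ and $j$ differently, but linearity in both directions makes it symmetric.

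\begin{theorem}\label{t:dpi}
Suppose $W$ has a positive density on $\R^n$ and is fully linear at level $1/2$.
\begin{enumerate}
\item[(a)] $\kappa(i,j)=\kappa(j,i)$ for all $i\ne j$.
\item[(b)] If $\Delta_{1/2}(W_i,W_j\mid W_k)=0$ and $\Delta_{1/2}(W_i,W_k\mid\emptyset)\ne0$, then $\kappa(i,j)<\kappa(i,k)$.
\item[(c)] For $n\ge4$, the true null hypotheses cannot be exactly
$$
\Delta_{1/2}(W_i,W_{i+1}\mid W_{i+2})=0,\qquad i=1,\dots,n \pmod n,
$$
although this list satisfies N1 and N2 at every vertex.
\end{enumerate}
\end{theorem}

Patterns that are attainable at each vertex separately thus need not be attainable together.

\section{Conclusion}

For one response at one level, correct linear specification restricts the coefficients only through convexity, and restricts the QuACC nulls only through the square and cycle rules. Any further deduction among these nulls needs another assumption, such as faithfulness to a graph or linearity of the reverse regressions.

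The results have three limitations. The constructions use unbounded covariates, so a prescribed bounded support may impose more restrictions. The nonzero excesses they produce may be very small, and we make no claim about power. Finally, they do not make the regressions on $Y$ linear. Theorem \ref{t:dpi} shows that fully linear laws obey more rules, and the complete list for that class remains open.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Afriat, S. N. (1967). The construction of utility functions from expenditure data. \emph{International Economic Review} 8, 67--77.
\item Ali, A., Kolter, J. Z. and Tibshirani, R. J. (2016). The multiple quantile graphical model. arXiv:1607.00515.
\item Angrist, J., Chernozhukov, V. and Fern\'andez-Val, I. (2006). Quantile regression under misspecification, with an application to the U.S. wage structure. \emph{Econometrica} 74, 539--563.
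\item Belloni, A., Chen, M. and Chernozhukov, V. (2016). Quantile graphical models: prediction and conditional independence with applications to systemic risk. arXiv:1607.00286.
\item Brise, Y. and G\"artner, B. (2011). Clarkson's algorithm for violator spaces. \emph{Computational Geometry} 44, 70--81.
\item Cochran, W. G. (1938). The omission or addition of an independent variate in multiple linear regression. \emph{Supplement to the Journal of the Royal Statistical Society} 5, 171--176.
\item Cox, D. R. (2007). On a generalization of a result of W. G. Cochran. \emph{Biometrika} 94, 755--759.
\item G\"artner, B., Matou\v{s}ek, J., R\"ust, L. and \v{S}kovro\v{n}, P. (2008). Violator spaces: structure and algorithms. \emph{Discrete Applied Mathematics} 156, 2124--2141.
\item Gneiting, T. (2011). Quantiles as optimal point forecasts. \emph{International Journal of Forecasting} 27, 197--207.
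\item Guha, N., Baladandayuthapani, V. and Mallick, B. K. (2020). Quantile graphical models: Bayesian approaches. arXiv:1611.02480.
\item Khan, Z., Malinsky, D., Picard, M., Cohen, A. A., Columbia SOH Group and Wei, Y. (2024). Quantile graph discovery through QuACC: quantile association via conditional concordance. arXiv:2411.17033.
\item Lehmann, E. L. (1966). Some concepts of dependence. \emph{Annals of Mathematical Statistics} 37, 1137--1153.
\item Li, G., Li, Y. and Tsai, C.-L. (2015). Quantile correlations and quantile autoregressive modeling. \emph{Journal of the American Statistical Association} 110, 246--261.
\item Ln\v{e}ni\v{c}ka, R. and Mat\'u\v{s}, F. (2007). On Gaussian conditional independence structures. \emph{Kybernetika} 43, 327--342.
\item Matzkin, R. L. and Richter, M. K. (1991). Testing strictly concave rationality. \emph{Journal of Economic Theory} 53, 287--303.
\item Newman, M. H. A. (1942). On theories with a combinatorial definition of ``equivalence''. \emph{Annals of Mathematics} 43, 223--243.
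\item R\'onyai, L., Babai, L. and Ganapathy, M. K. (2001). On the number of zero-patterns of a sequence of polynomials. \emph{Journal of the American Mathematical Society} 14, 717--735.
\item Studen\'y, M. (1992). Conditional independence relations have no finite complete characterization. \emph{Transactions of the 11th Prague Conference}, vol.\ B, 377--396.
\item Sullivant, S. (2009). Gaussian conditional independence relations have no finite complete characterization. \emph{Journal of Pure and Applied Algebra} 213, 1502--1506.
\end{list}

\section*{Appendix: Technical Proofs}

Write $F(t\mid X_S)=P(Y<t\mid X_S)$, and let $J$ be the open interval in A1 for $Y$. Under A1, $F(\cdot\mid X_S)$ is almost surely continuous and strictly increasing on $J$. Hence
\begin{equation}\label{eq:sign}
\sgn\{F(t\mid X_S)-\tau\}=\sgn\{t-Q_Y(\tau\mid X_S)\}\qquad\text{for all } t\in\R .
\end{equation}
Also, two affine functions of $X$ that agree almost surely are identical.

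The first lemma is a single crossing version of the argument that regression dependence implies quadrant dependence (Lehmann, 1966). Li, Li and Tsai (2015) relate quantile partial correlation to a regression coefficient in a similar way.

\begin{lemma}\label{l:sign}
Suppose A1 holds and $Q_Y(\tau\mid X_{Sj})$ is affine, with coefficient $b$ on $X_j$. For every $\sigma\in(0,1)$, $E[\psi^\tau_{Y|S}\psi^\sigma_{X_j|S}]$ has the sign of $b$. Moreover, $b=0$ if and only if $Q_Y(\tau\mid X_S)=Q_Y(\tau\mid X_{Sj})$ almost surely.
\end{lemma}

\paragraph{Proof of Lemma \ref{l:sign}}
Condition on $X_S$ throughout. Put $q=Q_Y(\tau\mid X_S)$, write $Q_Y(\tau\mid X_{Sj})=c+bX_j$, and let $u=F(q\mid X_{Sj})-\tau$. Then $u$ has conditional mean zero, and by \eqref{eq:sign} it has the sign of $q-c-bX_j$. With $s=Q_{X_j}(\sigma\mid X_S)$,
$$
E[\psi^\tau_{Y|S}\psi^\sigma_{X_j|S}\mid X_S]=E[u\,I\{X_j<s\}\mid X_S]=-E[u\,I\{X_j>s\}\mid X_S].
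$$
If $b=0$, then $u$ has constant sign and mean zero, so $u=0$ and $q=c$. If $b>0$, then $u$ is positive for $X_j<s_0=(q-c)/b$ and negative for $X_j>s_0$. The middle expression is positive when $s\le s_0$, and the last is positive when $s>s_0$. The case $b<0$ is symmetric. Finally, equality of the two quantiles forces $b=0$, because $X_j$ is nondegenerate given $X_S$. \done

\medskip
For the next two lemmas, fix an ordered array with $q_k,b_k,B_k,v_k$ as in \eqref{eq:order}. Put
$$
D(y,x)=\min_k|y-q_k(x)|,\quad \Lambda(t)=(1-|t|)_+,\quad \eta_0=\frac1{8(m+1)},\quad \langle z\rangle=(1+\|z\|^2)^{1/2}.
$$
For $k<m$ the vector $v_k$ is nonzero, so $e=d-|B_k|\ge1$. When working with this $k$, write $x=(z,w)$ with $z=x_{B_k}$ and $w\in\R^e$, and identify $v_k$ with its $w$ part. If $B_k$ is empty, functions of $z$ are constants and $\langle z\rangle=1$. Define
$$
T_kh(z)=\int_{\R^e}\int_{q_m(x)}^{q_k(x)}h(y,x)\,dy\,dw ,
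$$
where the inner integral is oriented.

We will make $q_m$ the quantile of $Y$ given all of $X$. Then $q_k$ is the quantile given $X_{B_k}$ exactly when $T_k$ annihilates the joint density. The next lemma achieves this for all $k$ by adding mass, never removing it.

\begin{lemma}\label{l:balance}
Let $h\ge0$ be measurable on $\R^{1+d}$. In each case below there is $r\ge0$ that vanishes where $D\le\eta_0$ and satisfies $T_k(h+r)=0$ for all $k<m$.
\begin{enumerate}
\item[(i)] If $h$ is continuous and supported in a compact set $K$, then $r$ is continuous, is supported in a compact set $K'$, and satisfies $r\le C\sup_x\int h(y,x)\,dy$. Here $K'$ and $C$ depend only on $K$ and the array.
\item[(ii)] If $p$ is a nondegenerate multivariate $t$ density and $\int h\,dy\le\epsilon p(x)$ for all $x$, then $\int r\,dy\le C\epsilon p(x)$ for all $x$. Here $C$ depends only on $p$ and the array.
\end{enumerate}
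\end{lemma}

\paragraph{Proof of Lemma \ref{l:balance}}
Fix $k<m$. Take a continuous probability density $\chi$ supported in the unit ball of $\R^e$, and define probability densities in $w$ by
$$
\chi_k^\pm(w\mid z)=\langle z\rangle^{-e}\,\chi\big(w/\langle z\rangle\pm Rv_k\big).
$$
On their supports, $w=\langle z\rangle(\mp Rv_k+u)$ with $\|u\|\le1$. Since $q_k$ does not depend on $w$, for every $l>k$ we have there
$$
\pm\{q_k(x)-q_l(x)\}\ge\langle z\rangle\,(R\,b_l^\top v_k-C_0),
$$
where $C_0$ does not depend on $R$. By \eqref{eq:order}, we can fix $R$ so that the right side is at least $3$ for all $l>k$.

Next let $\xi_k^\pm(y\mid x)$ be the probability density in $y$ proportional to
$$
\Lambda\big(y-q_k(x)\pm1\big)\,\{D(y,x)-\eta_0\}_+ .
$$
The first factor is at least $1/2$ on an interval of length one, and the set of $y$ with $D<2\eta_0$ has length at most $1/2$. So the normalizing integral is at least $\eta_0/4$. As $D\le2$ on the support, $\xi_k^\pm$ is bounded and jointly continuous.

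Put $\Gamma_k^\pm=\xi_k^\pm\chi_k^\pm$. Where $\Gamma_k^+>0$ we have $q_l(x)<y<q_k(x)$ for all $l>k$. Where $\Gamma_k^->0$ we have $q_k(x)<y<q_l(x)$ for all $l>k$. In either case $y$ lies between $q_k$ and $q_m$, and lies on the same side of all later functions. For any function $a(z)$ it follows that
\begin{equation}\label{eq:tri}
T_k(a\Gamma_k^\pm)=\pm a,\qquad T_l(a\Gamma_k^\pm)=0\quad(k<l<m).
\end{equation}
Set $h_m=h$, and for $k=m-1,\dots,0$ set
$$
h_k=h_{k+1}+(T_kh_{k+1})_-\,\Gamma_k^++(T_kh_{k+1})_+\,\Gamma_k^- ,
$$
where $t_\pm=\max(\pm t,0)$. By \eqref{eq:tri}, step $k$ makes $T_k$ vanish and leaves $T_l$ unchanged for $l>k$. Thus $r=h_0-h$ has the required properties, once the bounds are checked. These bounds also show that all the integrals are finite.

In case (i), suppose $h_{k+1}$ is continuous and supported in a given compact set. Then $T_kh_{k+1}$ is continuous, is supported in the projection of that set, and is bounded by a constant times $\sup_x\int h_{k+1}\,dy$. The functions $\Gamma_k^\pm$ are bounded and continuous, and their supports are bounded when $z$ is bounded. So $h_k-h_{k+1}$ is continuous, has a bound of the same form, and is supported in a compact set determined by the given one. Induction gives (i).

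In case (ii), $p(x)$ lies between two positive multiples of $\langle x\rangle^{-\nu-d}$, where $\nu>0$ is the number of degrees of freedom. Suppose $\int h_{k+1}\,dy\le\epsilon'p$. The substitution $w=\langle z\rangle u$ gives
$$
|T_kh_{k+1}(z)|\le\epsilon'\int p(z,w)\,dw\le C\epsilon'\langle z\rangle^{e-\nu-d}.
$$
We have $\chi_k^\pm\le C\langle z\rangle^{-e}$, and $\langle x\rangle\le C\langle z\rangle$ on the support of $\chi_k^\pm$. Hence $\int(h_k-h_{k+1})\,dy\le C'\epsilon'p(x)$, and induction gives (ii). \done

\begin{lemma}\label{l:complete}
Let $p$ be a positive probability density on $\R^d$. Let $g(y,x)>0$ satisfy $\int g\,dy\le\min(\tau,1-\tau)$ for all $x$, and $T_k(pg)=0$ almost everywhere for all $k<m$. Let $G_-(x)$ and $G_+(x)$ be the integrals of $g$ over $y<q_m(x)$ and $y>q_m(x)$. Then
\begin{align*}
f(y\mid x)=g(y,x)&+\{\tau-G_-(x)\}\,\Lambda\big(y-\min_kq_k(x)+2\big)\\
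&+\{1-\tau-G_+(x)\}\,\Lambda\big(y-\max_kq_k(x)-2\big)
\end{align*}
is a positive conditional density that equals $g$ where $D\le1$. Under $p(x)f(y\mid x)$, we have $Q_Y(\tau\mid X_S)=\ell_S(X)$ for all $S\in\mathcal S$.
\end{lemma}

\paragraph{Proof of Lemma \ref{l:complete}}
The two added terms are nonnegative. One is supported at least one unit below all the $q_k(x)$, and the other at least one unit above them. Therefore $f$ integrates to one, $F(q_m(x)\mid x)=\tau$, and
$$
F(q_k(x)\mid x)-\tau=\int_{q_m(x)}^{q_k(x)}g(y,x)\,dy .
$$
For $k<m$, multiply by $p(x)$ and integrate over $w$. This gives $P\{Y<q_k(X)\mid X_{B_k}\}=\tau$, which also holds for $k=m$. If $\ell_S=q_k$, then $S\subseteq B_k$, so $P\{Y<\ell_S(X)\mid X_S\}=\tau$. Since $\ell_S$ depends only on $x_S$ and $f>0$, it is the conditional quantile. \done

\paragraph{Proof of Theorem \ref{t:array}}
Identify an affine function $\ell$ with its coefficients. For a law satisfying A1 and A2, let
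$$
L(\ell)=E\int_0^{\ell(X)}\{F(t\mid X)-\tau\}\,dt ,
$$
the expected check loss centered at $\ell=0$. By dominated convergence, $L$ is differentiable with gradient $E[\{F(\ell(X)\mid X)-\tau\}(1,X)]$. If $\ell(X)\in J$ almost surely and $\ell'\ne\ell$, then
\begin{equation}\label{eq:convex}
L(\ell')-L(\ell)-\nabla L(\ell)^\top(\ell'-\ell)=E\int_{\ell(X)}^{\ell'(X)}\{F(t\mid X)-F(\ell(X)\mid X)\}\,dt>0 .
\end{equation}
If $\ell_S(X)=Q_Y(\tau\mid X_S)$, then $\ell_S(X)\in J$ almost surely. Conditioning on $X_S$ shows that the intercept component of $\nabla L(\ell_S)$ and its components in $S$ are zero.

\emph{(a) implies (c).} List the distinct functions so that $L(q_0)\ge\dots\ge L(q_m)$. By the last observation, $\nabla L(q_k)=(0,-v_k)$ with $v_k=0$ on $B_k$. In particular $b_k^\top v_k=0$. For $l>k$, \eqref{eq:convex} gives
$$
0\ge L(q_l)-L(q_k)>-v_k^\top(b_l-b_k)=-b_l^\top v_k .
$$

\emph{(b) implies (c).} The same argument applies to the given convex function. The required gradient components vanish at a restricted minimizer, and strict convexity gives the strict inequality.

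\emph{(d) implies (a) and (b).} The first is immediate. For the second, $J=\R$, so \eqref{eq:convex} holds for all $\ell$ and $L$ is strictly convex. The vanishing gradient components identify $\ell_S$ as its restricted minimizer.

\emph{(c) implies (d).} Let $(\pi_i)_{i\ge1}$ be a locally finite continuous partition of unity on $\R^{1+d}$, with compact supports $K_i$. For $\epsilon_i>0$ put
$$
h_i=p\,\pi_i\,e^{-D/\epsilon_i},\qquad\text{so that}\qquad\int h_i\,dy\le2(m+1)\,\epsilon_i\,p(x).
$$
Let $r_i$ be given by Lemma \ref{l:balance}(i). The set $K_i'$ and the constant in that lemma do not depend on $\epsilon_i$, and $p$ is bounded above and away from zero on compact sets. We can thus choose $\epsilon_i$ so small that, everywhere,
$$
r_i/p\le2^{-i},\qquad \int(h_i+r_i)/p\;dy\le2^{-i}\min(\tau,1-\tau).
$$
Let $g=\sum_i(h_i+r_i)/p$. The sum $\sum_ih_i/p$ is continuous, takes values in $(0,1]$, and equals one where $D=0$. The sum $\sum_ir_i/p$ converges uniformly and is at most one. So $g$ is continuous, $0<g\le2$, and $g\ge1$ where $D=0$. Also $\int g\,dy\le\min(\tau,1-\tau)$.

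By dominated convergence, $T_k(pg)=\sum_iT_k(h_i+r_i)=0$ wherever the marginal density of $X_{B_k}$ is finite. Lemma \ref{l:complete} now gives $f$. The functions $G_\pm$ are uniformly convergent sums of continuous functions, so $f$ is continuous. The two added terms have disjoint supports and are at most one, so $f\le3$. \done

\paragraph{Proof of Theorem \ref{t:levels}}
(a) For $0<\eta\le\eta_0$, let $g_0=\min(1,e^{1-D/\eta})$. Then $\int g_0\,dy\le4(m+1)\eta$. Apply Lemma \ref{l:balance}(ii) to $h=pg_0$, and put $g=g_0+r/p$. We have $\int g\,dy\le C\eta$ with $C$ independent of $\eta$, so Lemma \ref{l:complete} applies for small $\eta$. The resulting $f$ equals one wherever $D\le\eta$. Hence, for $|t|\le\eta$,
$$
F(\ell_S(x)+t\mid x)=F(\ell_S(x)\mid x)+t .
$$
Taking expectations given $X_S$ yields $P\{Y<\ell_S(X)+t\mid X_S\}=\tau+t$.

(b) Let the levels be $\tau_1<\tau_2$, with regressions $\ell_S^{(1)}$ and $\ell_S^{(2)}$. These two affine functions do not cross on $\R^d$, so they have the same slopes. By normality,
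$$
\ell_S^{(1)}(X)-\ell_{[d]}^{(2)}(X)=\delta^\top X_S+\zeta ,
$$
where $\zeta$ is independent of $X_S$ and $\delta$ is the $S$ part of $\beta_S$ minus $\Sigma_{SS}^{-1}\Sigma_{S,[d]}\beta_{[d]}$. Where this difference is nonnegative, $F(\ell_S^{(1)}(X)\mid X)\ge\tau_2$. Therefore, almost surely,
$$
\tau_1=E\{F(\ell_S^{(1)}(X)\mid X)\mid X_S\}\ge\tau_2\,P(\delta^\top X_S+\zeta\ge0\mid X_S).
$$
If $\delta\ne0$, the right side exceeds $\tau_1$ whenever $\delta^\top X_S$ is large enough, an event of positive probability. So $\delta=0$. \done

\paragraph{Proof of Theorem \ref{t:rules}}
Clearly (c) implies (a).

\emph{(a) implies (b).} To avoid moment conditions we use a bounded quantile loss of the type in Gneiting (2011),
$$
M(S)=E\int_0^{\ell_S(X)}\frac{F(t\mid X)-\tau}{1+t^2}\,dt .
$$
Conditioning on $X_{Sj}$ gives
$$
M(S)-M(Sj)=E\int_{\ell_{Sj}(X)}^{\ell_S(X)}\frac{F(t\mid X_{Sj})-\tau}{1+t^2}\,dt .
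$$
By \eqref{eq:sign} and \eqref{eq:null}, this is zero if $(j\mid S)$ is null and positive otherwise. Along a closed walk whose removals are null, $M$ never increases, so it is constant. This proves N2.

For N1 there are three cases.
\begin{itemize}
\item Suppose the two null sides form a path from $S$ to $Sjk$. Walk up the other two sides and back down this path. By N2, all four sides are null.
\item Suppose they meet at $Sjk$. Then $\ell_{Sj}=\ell_{Sjk}=\ell_{Sk}$, and this function involves neither $x_j$ nor $x_k$. By Lemma \ref{l:sign} it equals $\ell_S$.
\item Suppose they meet at $S$, so that $\ell_S=\ell_{Sj}=\ell_{Sk}$. Then $u=F(\ell_S(X)\mid X_{Sjk})-\tau$ has mean zero given $X_{Sj}$, and also given $X_{Sk}$. Write $\ell_S(X)-\ell_{Sjk}(X)=U-U'$, where $U$ is a function of $X_{Sj}$ and $U'$ is a multiple of $X_k$. It follows that $E[u(\arctan U-\arctan U')]=0$. By \eqref{eq:sign}, the integrand is positive where $U\ne U'$. Hence $\ell_S=\ell_{Sjk}$.
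\end{itemize}
In the last two cases all four functions agree, so all four sides are null.

\emph{(b) implies (c).} Write $S\preceq T$ if there is a walk from $S$ to $T$ whose removals all belong to $\N$. This preorder extends inclusion. By N2, its equivalence classes are the connected components of $\N$, and an edge belongs to $\N$ exactly when its ends are equivalent. Number the classes $\mathcal C_0,\dots,\mathcal C_m$ consistently with $\preceq$.

We use Newman's lemma (Newman, 1942) in the following form. If, in a finite acyclic digraph, any two successors of a vertex have a common descendant, then each connected component has exactly one sink, reachable from all its vertices. Orient the edges of $\N$ towards smaller sets. Rule N1 gives the hypothesis, so $\mathcal C_k$ has a least member $A_k$ under inclusion. The opposite orientation shows that it has a greatest member $B_k$.

For $S\in\mathcal C_k$, define
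$$
\ell_S(x)=q_k(x)=\sum_{j\in A_k}x_j .
$$
These functions are distinct for distinct $k$, and $B_k$ is the union of the sets in $\mathcal C_k$. Let $v_k$ be the indicator vector of $[d]\setminus B_k$. For $l>k$ we have $A_l\not\subseteq B_k$, since inclusion would force $l\le k$. Hence $b_l^\top v_k=|A_l\setminus B_k|>0$, and the array is ordered.

Apply Theorem \ref{t:array}(d) with the standard normal density. By \eqref{eq:null}, the resulting null pattern is $\N$. All slopes are zero or one, so by Lemma \ref{l:sign} every nonzero excess is positive. \done

\paragraph{Proof of Corollary \ref{c:main}}
(a) Given signs $s(S)$ for $S\subseteq\{2,\dots,d\}$, put
$$
\ell_S(x)=\sum_{k\in S}x_k,\qquad \ell_{S1}(x)=\ell_S(x)+\tfrac12s(S)\,x_1 .
$$
List these $S$ by size, and place $\ell_{S1}$ directly after $\ell_S$ when the two differ. Let $v$ be the indicator vector of $\{2,\dots,d\}\setminus S$. For $\ell_{S1}$ use $v$, and for $\ell_S$ use $v$ with its first coordinate changed to $s(S)$. No later set $T$ is contained in $S$, so every inner product in \eqref{eq:order} is at least $1/2$. Theorem \ref{t:array} and Lemma \ref{l:sign} give the claim.

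(b) The lower bound follows from (a). For a jointly normal law, $(j\mid S)$ is null exactly when the corresponding partial covariance is zero. This is the vanishing of a minor of order $|S|+1\le d$ of the covariance matrix. A list of $k$ polynomials of degree at most $d$ in $N$ variables has at most $\binom{kd+N}{N}\le(kd+1)^N$ zero patterns (R\'onyai, Babai and Ganapathy, 2001). Take $k=d2^{d-1}$ and $N=\binom{d+2}{2}$.

(c) Following Studen\'y (1992), let $\N^*=\{(j+1\mid\{j\}):j=1,\dots,d\}$, with indices modulo $d$. The closed walk
$$
\{d\},\ \{d-1,d\},\ \{d-1\},\ \dots,\ \{1\},\ \{d,1\},\ \{d\}
$$
has all its removals in $\N^*$ and none of its additions. So $\N^*$ violates N2.

Every proper subset of $\N^*$ satisfies N1, because no two of its edges meet. It also satisfies N2. A closed walk of positive length whose removals lie in the subset visits only sets of size one or two. From $\{j\}$ it either goes up and back along an edge of the subset, or passes through $\{j-1,j\}$ to $\{j-1\}$. If it ever makes the second move, it must use every edge of $\N^*$ in order to close, which is impossible.

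Now take a valid rule with $\mathcal P\subseteq\N^*$ and $|\mathcal P|<d$. By Theorem \ref{t:rules}, $\mathcal P$ is itself a null pattern. So $\mathcal Q$ meets $\mathcal P$, and $\N^*$ obeys the rule. \done

\paragraph{Proof of Theorem \ref{t:dpi}}
(a) Put $U=W_i$ and $V=W_j$. Let $b$ and $c$ be the slopes of the median regressions of $U$ on $V$ and of $V$ on $U$. By Lemma \ref{l:sign} they have the same sign. If both are zero, both values of $\kappa$ are zero. Otherwise we may assume $b,c>0$, since replacing $V$ by $-V$ changes neither value.

Each regression line has probability $1/2$ on either side. As the density is positive, the lines cannot be distinct and parallel. Translate a common point to the origin, so that the conditional medians are $bV$ and $cU$. The events $\{U/V>b\}$ and $\{V/U>c\}$ each have probability $1/2$. Both lie in $\{UV>0\}$, whose probability is less than one. So they intersect, and $bc<1$.

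Let $s_U=\sgn(U-bV)$ and $s_V=\sgn(V-cU)$. Given $V$, the events $\{U<t\}$ and $\{U<bV\}$ are nested. Using this and $E(s_V\mid U)=0$, we obtain for every $t$
\begin{align*}
E\,|P(U<t\mid V)-\tfrac12|&=\tfrac12E\,|\sgn(U-t)-s_U|\\
&\ge\tfrac12E\,[\{\sgn(U-t)-s_U\}\,s_V]=-\tfrac12E[s_Us_V].
\end{align*}
Equality holds at $t=0$. Indeed, up to a null set, $\sgn U\ne s_U$ means $0<U<bV$ or $bV<U<0$. Since $bc<1$, we have $s_V=\sgn U$ in both cases. Thus the infimum is attained, and $\kappa(i,j)=-E[s_Us_V]/2$. This expression is symmetric in $U$ and $V$.

(b) By Lemma \ref{l:sign}, the median of $W_i$ given $(W_j,W_k)$ is $a+bW_k$ with $b\ne0$. Let $t$ attain $\kappa(i,k)$, and put $u=P(W_i<t\mid W_j,W_k)-1/2$. By \eqref{eq:sign}, $u$ has the sign of $t-a-bW_k$. This sign depends only on $W_k$, so
$$
E|u|=E\,|E(u\mid W_k)|=\kappa(i,k).
$$
Given $W_j$, the variable $u$ takes both signs with positive probability. Therefore $\kappa(i,j)\le E|E(u\mid W_j)|<E|u|$.

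(c) If these were the only nulls, (a) and (b) would give
$$
\kappa(i,i+1)=\kappa(i+1,i)<\kappa(i+1,i+2)
$$
for every $i$ modulo $n$, which is impossible. At the vertex $i$, the list consists of $(i+1\mid\{i+2\})$ and $(i-1\mid\{i+1\})$. For $n\ge4$ the three indices are distinct. After relabelling, this is a proper subset of the set $\N^*$ above, with $d=n-1$. It therefore satisfies N1 and N2. \done

\end{document}
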